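# Gain-Independent Intrinsic Formations of Reduced Attitudes: Seven Equilateral Polyhedra and an Arithmetic Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which polyhedra other than the Platonic solids can be formed by the intrinsic control law of Zhang, He, Hong and Hu, with one agent per vertex and an unweighted undirected graph. We settle the question for all convex polyhedra that have equal edges and are inscribed in the sphere. Under their gain $\exp(2\cos\theta)$, a locally stabilizing graph exists for exactly seven: the Platonic solids, the cuboctahedron and the icosidodecahedron. For all the others, no connected graph makes the formation even an equilibrium. The main tools are the Lindemann–Weierstrass theorem and reduction modulo a prime dividing the squared circumradius. On the positive side, we treat all sixteen sets made of pole orbits of a polyhedral group. Each is locally exponentially stable under one explicit graph, for every positive gain whose derivative in $\cos\theta$ is positive and strictly increasing.

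**Key words:** Attitude control; distributed control; formation control; balanced configurations.

## 1 Introduction

Many coordination tasks for rigid bodies, such as aiming antennas or cameras, involve only the direction of one body-fixed axis. This direction is called the reduced attitude, and it evolves on the sphere $\mathcal S^2$. In *intrinsic* formation control, every link runs the same repulsive law and no agent is given a desired distance, so the pattern must come from the graph.

In this way [13] obtains antipodal and cyclic formations, [16] the regular tetrahedron, and [15] all five Platonic solids. The graphs in [15] share rotational symmetries with the solid. Their stability is checked by an eigenvalue test for the single gain $h(\theta)=\exp(2\cos\theta)$.

It is natural to ask how far this method reaches, and whether the graph or the gain is responsible for its success. A designer who needs more than twenty directions might try an Archimedean solid such as the truncated icosahedron. Symmetry no longer forces an equilibrium there, but there are $2^{1770}$ graphs on sixty vertices to choose from.

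The closest earlier results mostly concern the complete graph. Leech [11] classified the subsets of $\mathcal S^2$ that are in equilibrium under every force law when all pairs interact; see also [4]. Such sets need not be stable, as the cube shows. The tetrahedron, octahedron and icosahedron minimize all completely monotonic energies [5], and specially designed potentials produce the cube and dodecahedron [6]. For a constant gain, [12] finds symmetric ground states on the skeleton graphs of the seven solids named above. Three of these states appear as subgraphs of our formations. None of these results excludes a shape for all graphs.

The contributions of this paper, for undirected unweighted graphs with one agent per target point, are as follows.

1. One rule gives a graph for each of the sixteen sets in Leech's list that have polyhedral symmetry, with the complete graph used for the octahedron. The formation is locally exponentially stable and globally minimizes the energy, for every gain satisfying Assumption 3.1. The sets have up to 62 points and include the vertex directions of eleven of the thirteen Catalan solids.
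2. Under the gain of [15], an equilibrium with algebraic inner products is an equilibrium under every gain.
3. For an inscribed convex polyhedron with unit edges, each odd prime dividing the squared circumradius imposes a divisibility condition on every connected graph that holds it in equilibrium under all gains. For the truncated icosahedron the prime is 109.
4. Among inscribed convex polyhedra with equal edges, exactly seven can be stabilized under the gain of [15].

All stability statements are local. Decimals in the proofs are evaluations of explicit closed-form expressions.

## 2 Notation and Preliminary

Graphs are simple and undirected, and $\mathcal N_x$ is the neighbor set of node $x$. We call the edges of an inter-agent graph *links*, to distinguish them from the edges of a polyhedron. The vector of ones is $\mathbf 1$, and $\varphi=(1+\sqrt5)/2$.

### 2.1 Axial Sets

Let $H$ be the tetrahedral, octahedral or icosahedral rotation group. A *pole* of $H$ is a point of $\mathcal S^2$ fixed by a nontrivial element of $H$. In each case the poles form three orbits:

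- two tetrahedra and an octahedron;
- an octahedron, a cube and a cuboctahedron;
- an icosahedron, a dodecahedron and an icosidodecahedron.

A nonempty union of pole orbits is called an *axial set*. Up to congruence there are sixteen. Seven are octahedral, seven are icosahedral, and the other two are the tetrahedron and its union with the octahedron.

Every face of an Archimedean solid, other than the two snub solids, is perpendicular to a rotation axis. Hence the vertex directions of the eleven corresponding Catalan solids are axial sets.

Table 1 gives the standard adjacency spectra of the skeletons [3], with multiplicities as superscripts. The cuboctahedron and icosidodecahedron are the line graphs of the cube and dodecahedron. The first eigenvalue is the degree $k$, and the number $\tau$ is used in Section 4.

**Table 1.** Pole orbits.

| Solid | Spectrum | $\tau$ |
|---|---|---|
| tetrahedron | $3,\ (-1)^3$ | $1/3$ |
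| octahedron | $4,\ 0^3,\ (-2)^2$ | – |
| cube | $3,\ 1^3,\ (-1)^3,\ -3$ | $1/3$ |
| cuboctahedron | $4,\ 2^3,\ 0^3,\ (-2)^5$ | $1/2$ |
| icosahedron | $5,\ (\sqrt5)^3,\ (-1)^5,\ (-\sqrt5)^3$ | $1/\sqrt5$ |
| dodecahedron | $3,\ (\sqrt5)^3,\ 1^5,\ 0^4,\ (-2)^4,\ (-\sqrt5)^3$ | $\sqrt5/3$ |
| icosidodecahedron | $4,\ (1+\sqrt5)^3,\ 2^5,\ 1^4,\ (-1)^4,\ (1-\sqrt5)^3,\ (-2)^{10}$ | $\varphi/2$ |

### 2.2 Equilateral Polyhedra

By an *equilateral polyhedron* we mean a convex polyhedron whose vertices lie on a sphere and whose edges have equal length. Its faces are regular polygons, so it appears in the Johnson–Zalgaller classification.

**Proposition 2.1** ([10, 14]; see also [1]). *Every equilateral polyhedron is a Platonic or Archimedean solid, a uniform prism or antiprism, or one of the following 25 Johnson solids:*

1. *$J_1,\dots,J_6$, whose vertices lie in a closed hemisphere;*
2. *$J_{11},J_{62},J_{63}$, whose vertex sets are proper subsets of an icosahedron;*
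3. *$J_{27}$ and $J_{34}$, which consist of half a cuboctahedron or icosidodecahedron, cut along an equatorial hexagon or decagon, together with its mirror image;*
4. *$J_{19},J_{37},J_{72},\dots,J_{83}$, obtained by removing or turning cupolas of the rhombicuboctahedron or rhombicosidodecahedron, which preserves the sphere and the edge length.*

We write $D$ for the squared diameter of the sphere when the edges have length one.

**Lemma 2.2.** *A circle on the sphere contains fewer than $\pi\sqrt D$ vertices of an equilateral polyhedron.*

*Proof.* Take a closest pair of vertices. The smaller closed cap having this pair as a diameter contains no other vertex, so the pair is an edge. Thus distinct vertices are at least one unit apart. The circle has length at most $\pi\sqrt D$. ∎

### 2.3 Transcendence and Valuations

Let $\overline{\mathbb Q}\subset\mathbb C$ be the field of algebraic numbers. The Lindemann–Weierstrass theorem [2, Theorem 1.4] states that the exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$.

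A *$p$-adic valuation* $v$ means an extension to $\overline{\mathbb Q}$ of the usual one on $\mathbb Q$, with $v(p)=1$. We use the following standard facts.

- The ring $\mathcal O=\{v\ge0\}$ contains all algebraic integers and the square roots of its own elements.
- Its maximal ideal is $\{v>0\}$, and integers prime to $p$ are units.
- In any ring of algebraic integers, each prime ideal containing $p$ is the set where some $p$-adic valuation is positive.

## 3 Reduced Attitude Control

Let $X\subset\mathcal S^2$ be a finite set spanning $\mathbb R^3$. We label agents by their target points $x\in X$ and write $\Gamma_x\in\mathcal S^2$ for their reduced attitudes. The kinematics and control of [15] are
$$\dot\Gamma_x=\omega_x\times\Gamma_x,\qquad \omega_x=-\sum_{y\in\mathcal N_x}h(\theta_{xy})\,\Gamma_x\times\Gamma_y .$$
Put $\xi_{xy}=\cos\theta_{xy}=\Gamma_x^T\Gamma_y$, and call the Lipschitz function $g=h\circ\arccos$ the *gain*. The closed loop is
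$$\dot\Gamma_x=-\sum_{y\in\mathcal N_x}g(\xi_{xy})\,(\Gamma_y-\xi_{xy}\Gamma_x).\tag{1}$$
It is the negative gradient flow of
$$V(\mathbf\Gamma)=\sum_{\text{links }\{x,y\}}F(\xi_{xy}),\qquad F'=g.$$

The desired formation is $\mathcal M_X=\{(Rx)_{x\in X}:R\in\mathcal{SO}(3)\}$, on which $V$ has a constant value $V^*$. We say that a graph *forms* $X$ under $g$ if $\mathcal M_X$ is invariant and locally asymptotically stable for (1).

**Problem 1.** For which equilateral polyhedra does some graph form the vertex set under the gain $g(t)=e^{2t}$ of [15]? For which does one graph work for all gains in the following class?

**Assumption 3.1.** The gain is continuously differentiable on $[-1,1]$, with $g>0$, $g'>0$ and $g'$ strictly increasing.

The next definition adapts Leech's condition [11, 4] to a graph.

**Definition 3.2.** A *shell* of agent $x$ is a nonempty set $S=\{y\in\mathcal N_x:x^Ty=t\}$. The graph *balances* $X$ if every shell of every agent satisfies
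$$\sum_{y\in S}y=|S|\,t\,x.\tag{2}$$

If the graph balances $X$, then $\mathcal M_X$ consists of equilibria for every gain.

**Lemma 3.3.** *If $\mathcal M_X$ is invariant, it consists of equilibria. If a graph forms $X$, it is connected.*

*Proof.* The first claim holds because $V$ is constant on $\mathcal M_X$ and $\dot V=-\|\nabla V\|^2$. If the graph is disconnected, rotate one component slightly so as to change an inner product with an agent outside it. This gives equilibria outside $\mathcal M_X$ and arbitrarily close to it. ∎

## 4 Design of Graph

Let $X$ be an axial set. If $X$ is the octahedron, let $\mathcal G_X$ be the complete graph. Otherwise choose one orbit $C\subset X$, the *core*, as follows.

- For an icosahedral set, take the first orbit present among the icosahedron, dodecahedron and icosidodecahedron.
- For an octahedral set, take the cuboctahedron if it is present, and the cube if not.
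- For the two remaining sets, take the tetrahedron.

The other orbits are called *satellites*. The graph $\mathcal G_X$ has three kinds of links:

- **(a)** from each $x\in C$ to the farthest points of $C\setminus\{-x\}$;
- **(b)** from each $x\in C$ to $-x$, if $-x\in C$;
- **(c)** from each satellite point to the farthest points of $C$.

For the tetrahedron, (a) gives the complete graph. For every other core, it joins $x$ to the antipodes of the $k$ vertices adjacent to $x$. These links have inner product $-\tau$, with $\tau$ as in Table 1.

A point of a satellite $Y$ is linked to the $l$ vertices of the opposite edge or face of the core. Each core point has $m$ neighbors in $Y$. Let $-\tau_Y$ be the inner product along these links and $B$ their $|Y|\times|C|$ incidence matrix, and set
$$\delta_Y=m\,(1/\tau_Y-\tau_Y).$$
Table 2 lists all pairs that occur. Here $A_C$ and $A_Y$ are the adjacency matrices of the skeletons, and the identities follow by counting common neighbors.

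**Table 2.** Cores and satellites.

| Core | Satellite | $l$ | $m$ | $\tau_Y^2$ | Identity | $\delta_Y<$ |
|---|---|---|---|---|---|---|
| tetrahedron | octahedron | 2 | 3 | $1/3$ | $B^TB=3I+A_C$ | 3.5 |
| cube | octahedron | 4 | 3 | $1/3$ | $BB^T=4I+2A_Y$ | 3.5 |
| cuboctahedron | octahedron | 4 | 2 | $1/2$ | $BB^T=4I+A_Y$ | 1.5 |
| cuboctahedron | cube | 3 | 2 | $2/3$ | $BB^T=3I+A_Y$ | 0.9 |
| icosahedron | dodecahedron | 3 | 5 | $(5+2\sqrt5)/15$ | $B^TB=5I+2A_C$ | 2.4 |
| icosahedron | icosidodecahedron | 2 | 5 | $(5+\sqrt5)/10$ | $B^TB=5I+A_C$ | 1.7 |
| dodecahedron | icosidodecahedron | 2 | 3 | $(3+\sqrt5)/6$ | $B^TB=3I+A_C$ | 0.5 |

For the five cores in this table, $k(1+\tau)$ equals $4$, $4$, $6$, $5+\sqrt5$ and $3+\sqrt5$. Hence in every case
$$\tau_Y>\tau,\qquad \sum_Y\delta_Y<k(1+\tau).\tag{3}$$

**Proposition 4.1.** *The graph $\mathcal G_X$ balances $X$.*

*Proof.* The graph is invariant under $H$. A nontrivial rotation about $x$ therefore preserves each shell of $x$, so the sum of the shell is a multiple of $x$. Taking the inner product with $x$ gives (2). ∎

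## 5 Stability Analysis of Axial Formations

We use the stress argument from rigidity theory, due to Connelly [7]. The work lies in proving positivity for all gains at once. For $u\in\mathbb R^X$, define
$$Q(u)=\sum_{\text{links }\{x,y\}}g(x^Ty)\big[2u_xu_y-(x^Ty)(u_x^2+u_y^2)\big].\tag{4}$$
For a vector-valued argument, $Q$ means the sum over the three coordinates. We call $u$ *linear* if $u_x=a^Tx$ for some $a\in\mathbb R^3$.

**Lemma 5.1.** *Let $g$ be continuously differentiable and let $X$ be an equilibrium of (1). With $t=x^Ty$ on each link,*
$$V(\mathbf\Gamma)-V^*=\tfrac12Q(\mathbf\Gamma)+\sum_{\text{links}}\big[F(\xi_{xy})-F(t)-g(t)(\xi_{xy}-t)\big].\tag{5}$$
*The Hessian of $V$ at $X$, evaluated on tangent vectors $\nu_x\perp x$, is*
$$Q(\nu)+\sum_{\text{links}}g'(x^Ty)\,(\nu_x^Ty+x^T\nu_y)^2.\tag{6}$$

*Proof.* Since the $\Gamma_x$ are unit vectors, $Q(\mathbf\Gamma)=2\sum g(t)(\xi_{xy}-t)$, which gives (5). The equilibrium equations say that the symmetric matrix of $Q$ annihilates linear functions. Differentiating (5) twice along a curve through $X$ with velocity $\nu$ then gives (6). ∎

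**Lemma 5.2.** *Let $X$ be an axial set other than the octahedron, with graph $\mathcal G_X$, and let $g$ be positive and nondecreasing. Then $Q\ge0$, with equality only for linear functions.*

*Proof.* Write a function on $X$ as $u$ on the core and $w_Y$ on each satellite. Grouping the links by kind gives
$$Q=g(-\tau)Q_a(u)+g(-1)Q_b(u)+\sum_Yg(-\tau_Y)Q_Y(u,w_Y),$$
where each form on the right is the corresponding part of (4) with gain one.

*Step 1: the core.* We claim that $Q_a,Q_b\ge0$, and that both vanish only if $u$ is linear.

For the tetrahedron, $Q_a(u)=(\mathbf 1^Tu)^2$ and $Q_b=0$. The functions with zero sum are exactly the linear ones.

For the other cores, let $(Ju)_x=u_{-x}$. Then
$$Q_a(u)=u^T(A_CJ+k\tau I)u,\qquad Q_b(u)=\tfrac12\|u+Ju\|^2 .$$
Since $J$ commutes with $A_C$, even and odd functions can be treated separately. Linear functions are eigenvectors of $A_C$ with eigenvalue $k\tau$. By Table 1, this is the second largest eigenvalue and has multiplicity three.

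On odd functions, which are orthogonal to $\mathbf 1$, the matrix of $Q_a$ is $k\tau I-A_C$. It is therefore positive semidefinite there, and its kernel consists of the linear functions.

On even functions the matrix is $k\tau I+A_C$. Among these cores, the only eigenvalue below $-k\tau$ is the eigenvalue $-3$ of the cube, and its eigenfunction $x_1x_2x_3$ is odd. So $Q_a\ge0$ on even functions too. Since $Q_b$ vanishes only on odd functions, the claim follows.

*Step 2: a satellite.* Completing the square gives
$$\begin{aligned}Q_Y&=2w_Y^TBu+\tau_Y\big(m\|u\|^2+l\|w_Y\|^2\big)\\&=l\tau_Y\Big\|w_Y+\frac{Bu}{l\tau_Y}\Big\|^2+\frac{u^T(lm\tau_Y^2I-B^TB)u}{l\tau_Y}.\end{aligned}$$
The largest eigenvalue of $B^TB$ is $lm$, with eigenvector $\mathbf 1$. By Tables 1 and 2, the second largest is $lm\tau_Y^2$. Write $u=c\mathbf 1+u'$ with $u'\perp\mathbf 1$. The last term above is then at least $-\delta_Y|C|c^2$.

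*Step 3: the sum.* We have $Q_a(u)=k(1+\tau)|C|c^2+Q_a(u')$. Also $g(-\tau_Y)\le g(-\tau)$ by (3). Therefore
$$\begin{aligned}Q\ge{}&g(-\tau)\Big[Q_a(u')+\Big(k(1+\tau)-\sum_Y\delta_Y\Big)|C|c^2\Big]+g(-1)Q_b(u)\\&+\sum_Yg(-\tau_Y)\,l\tau_Y\Big\|w_Y+\frac{Bu}{l\tau_Y}\Big\|^2 .\end{aligned}$$
All terms are nonnegative, by Step 1 and (3). If $Q=0$, then $c=0$, and Step 1 gives $u_x=a^Tx$. Finally, $(w_Y)_y=-(Bu)_y/(l\tau_Y)=a^Ty$ by (2). ∎

**Theorem 5.3.** *Let $X$ be any of the sixteen axial sets. Under the graph $\mathcal G_X$ and every gain satisfying Assumption 3.1, $\mathcal M_X$ is locally exponentially stable. It globally minimizes $V$, and the point set of every global minimizer is congruent to $X$. Monotonicity of $g'$ is used only when $X$ is the octahedron.*

*Proof.* We prove the statements about minimizers, and show that the Hessian vanishes only on infinitesimal rotations. It then follows that, near the compact manifold $\mathcal M_X$, both $V-V^*$ and $\|\nabla V\|^2$ are comparable to the squared distance from $\mathcal M_X$. Exponential stability follows from $\dot V=-\|\nabla V\|^2$.

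Suppose first that $X$ is not the octahedron. The neighbors of each core point span $\mathbb R^3$, and so does the core. Hence
$$x^TKy=0\text{ on all links}\ \Longrightarrow\ K=0\tag{7}$$
for every symmetric $3\times3$ matrix $K$.

By Lemma 5.2 and the strict convexity of $F$, both parts of (5) are nonnegative. If they vanish, then $\Gamma_x=Mx$ for some matrix $M$, and $\xi_{xy}=x^Ty$ on all links. By (7), $M^TM=I$. In the same way, if (6) vanishes then $\nu_x=Mx$, and (7) gives $M+M^T=0$.

For the octahedron we use the classical interpolation bound, as in [5]. Write $F(t)=F(0)+g(0)t+t^2\rho(t)$, where $\rho(t)=\int_0^1(1-s)g'(st)\,ds$ is positive and strictly increasing. Then
$$V-V^*=\frac{g(0)}2\Big\|\sum_x\Gamma_x\Big\|^2+\frac{\rho(-1)}2\Big\|\sum_x\Gamma_x\Gamma_x^T-2I\Big\|_F^2+\sum_{\text{links}}\xi_{xy}^2\big(\rho(\xi_{xy})-\rho(-1)\big).$$
This is nonnegative. It vanishes only if every $\xi_{xy}$ is $0$ or $-1$, that is, only at an octahedron.

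The last sum also shows that a null vector of the Hessian satisfies $\nu_x^Ty+x^T\nu_y=0$ whenever $x\perp y$. Adding the equations for $y$ and $-y$ gives $\nu_{-y}=-\nu_y$. Thus $\nu_x=Mx$ for some $M$, and the same equations, with $\nu_x\perp x$, make $M$ skew symmetric. ∎

## 6 Obstructions for the Remaining Polyhedra

### 6.1 From One Gain to All Gains

**Lemma 6.1.** *Suppose that a graph does not balance $X$.*

1. *The gains under which $X$ is an equilibrium lie in a hyperplane, given by a nontrivial linear relation among the values $g(x^Ty)$.*
2. *If all inner products in $X$ are algebraic, then $X$ is not an equilibrium under $g(t)=e^{\beta t}$ for any real algebraic $\beta\ne0$.*

*Proof.* Choose an agent $x$ at which (2) fails. For its shell $S$ at inner product $t$, put $b_t=\sum_{y\in S}(y-tx)$. Since $X$ spans $\mathbb R^3$, there is $z\in X$ such that the numbers $z^Tb_t$ are not all zero. Equilibrium of agent $x$ requires
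$$\sum_t(z^Tb_t)\,g(t)=0,$$
which proves the first claim. In the second case, the coefficients are algebraic and the exponents $\beta t$ are distinct algebraic numbers. The relation then contradicts the Lindemann–Weierstrass theorem. ∎

### 6.2 Reduction Modulo a Prime

The next lemma constrains all connected graphs at once, with no assumption of symmetry.

**Lemma 6.2.** *Let $X$ be the vertex set of an equilateral polyhedron with $D$ algebraic. Suppose that $v(D)>0$ for some $p$-adic valuation $v$ with $p$ odd. Then every connected graph that balances $X$ has a shell whose size is divisible by $p$.*

*Proof.* Scale the polyhedron to unit edges, with its sphere centered at the origin. Put $r=D/4$, so that $v(r)>0$. Every vertex satisfies $z^Tz=r$, and the ends of an edge satisfy $z^Tz'=r-\frac12$.

*Step 1: the vertices can be placed in $\mathcal O^3$.* Put the ends of one edge at $(\pm\frac12,\sqrt{r-1/4},0)\in\mathcal O^3$.

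Suppose that the ends $z,z'$ of an edge lie in $\mathcal O^3$, and let $w$ be a vertex of a face containing this edge. A squared chord of a regular polygon with unit sides has the form $|1+\zeta+\dots+\zeta^j|^2$ for a root of unity $\zeta$, so it is an algebraic integer. Hence $w^Tz$ and $w^Tz'$ lie in $\mathcal O$.

Let $n=z\times z'$. Then $(w^Tn)^2$ is the Gram determinant of $z,z',w$, so $w^Tn\in\mathcal O$ as well. The matrix $[z,z',n]$ has entries in $\mathcal O$, and its determinant $n^Tn=r-\frac14$ is a unit. Thus $w\in\mathcal O^3$. Passing from face to face reaches every vertex.

*Step 2: reduction.* Let a bar denote the image in the residue field of $\mathcal O$. Then
$$\bar z^T\bar z=0\ \text{ at every vertex},\qquad \bar z^T\bar z'=-\tfrac12\ne0\ \text{ along every edge}.\tag{8}$$
In particular, no $\bar z$ is zero.

*Step 3: linked vertices become parallel.* Suppose that no shell has size divisible by $p$. Let $S$ be a shell of $z$, so that $\sum_{w\in S}w=|S|\,t\,z$. Both $|S|$ and some coordinate of $z$ are units, and therefore $t\in\mathcal O$. For $w\in S$ we have $z^Tw=rt$, which gives $\bar z^T\bar w=0$.

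The span of $\bar z$ and $\bar w$ is thus contained in its own orthogonal complement. In dimension three, the complement of a plane is a line. So $\bar z$ and $\bar w$ are parallel.

Since the graph is connected, all the vectors $\bar z$ are parallel. By the first part of (8), all their inner products vanish. This contradicts the second part. ∎

### 6.3 Classification of Equilateral Formations

Table 3 lists the Archimedean solids other than the cuboctahedron and icosidodecahedron. The values of $D$ are classical [8, 9]. They can be checked from $1/D=1-\varrho^2$, where $\varrho$ is the radius of the circle through the vertices adjacent to a given vertex.

**Table 3.** Obstructing primes.

| Solid | $D$ | $p$ | Shell size at most |
|---|---|---|---|
| truncated tetrahedron | $11/2$ | 11 | 7 |
| truncated cube | $7+4\sqrt2$ | 17 | 11 |
| truncated octahedron | $10$ | 5 | $4^*$ |
| rhombicuboctahedron | $5+2\sqrt2$ | 17 | 8 |
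| truncated cuboctahedron | $13+6\sqrt2$ | 97 | 14 |
| snub cube | $7.22\ldots$ | 7 | $5^*$ |
| truncated dodecahedron | $(37+15\sqrt5)/2$ | 61 | 18 |
| truncated icosahedron | $(29+9\sqrt5)/2$ | 109 | 15 |
| rhombicosidodecahedron | $11+4\sqrt5$ | 41 | 14 |
| truncated icosidodecahedron | $31+12\sqrt5$ | 241 | 23 |
| snub dodecahedron | $18.59\ldots$ | 19 | 13 |

**Proposition 6.3.** *No connected graph balances a solid in Table 3, or a Johnson solid in item 4 of Proposition 2.1.*

*Proof.* Each row has a $p$-adic valuation with $v(D)>0$. This is clear when $D$ is rational. When $D$ is quadratic, it is an algebraic integer of norm $p$. The snub solids are treated in Appendix A.1.

The unstarred bounds follow from Lemma 2.2, and the starred ones are checked in Appendix A.1. Every shell is thus smaller than $p$, and Lemma 6.2 applies. The Johnson solids in question have the same $D$ as their parents, hence the same prime and the same bound. ∎

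**Proposition 6.4.** *If a connected graph balances a uniform prism or antiprism, then the solid is the cube or the octahedron.*

*Proof.* See Appendix A.2. ∎

**Proposition 6.5.** *No connected graph balances a Johnson solid in items 1–3 of Proposition 2.1.*

*Proof.* See Appendix A.3. ∎

We can now answer Problem 1.

**Theorem 6.6.** *Let $X\subset\mathcal S^2$ be the vertex set of an equilateral polyhedron, with one agent per vertex. The following are equivalent.*

- **(a)** *The polyhedron is a Platonic solid, the cuboctahedron or the icosidodecahedron.*
- **(b)** *One graph makes $\mathcal M_X$ locally exponentially stable under every gain satisfying Assumption 3.1.*
- **(c)** *Some graph forms $X$ under $h(\theta)=\exp(2\cos\theta)$.*
- **(d)** *$\mathcal M_X$ is invariant for some connected graph and some gain $e^{\beta t}$ with $\beta\ne0$ real algebraic.*
- **(e)** *Some connected graph balances $X$.*

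*If these conditions fail, the gains under which some graph forms $X$ lie in a finite union of hyperplanes.*

*Proof.* Theorem 5.3 gives (a)⇒(b). The gain $e^{2t}$ satisfies Assumption 3.1, so (b)⇒(c). Lemma 3.3 gives (c)⇒(d).

Every solid in Proposition 2.1 has algebraic $D$. Step 1 of the proof of Lemma 6.2, with $\overline{\mathbb Q}$ in place of $\mathcal O$, shows that its inner products are algebraic. Hence Lemmas 3.3 and 6.1 give (d)⇒(e).

Propositions 2.1 and 6.3–6.5 give (e)⇒(a). The last claim follows from Lemmas 3.3 and 6.1, because there are finitely many graphs on $X$. ∎

**Remark 6.7.** Exceptional gains do exist. An Archimedean solid satisfies $\sum_xx=0$ and $\sum_xxx^T=\frac{|X|}{3}I$, so it is an equilibrium for the complete graph and the gain $2+t$. Choose a positive increasing $C^1$ gain that agrees with $2+t$ at the inner products of $X$ and has a large derivative there. The second sum in (6) vanishes only on infinitesimal rotations, so $\mathcal M_X$ becomes exponentially stable. This gain is built from the target distances, which is the information that intrinsic control is meant to avoid.

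**Remark 6.8.** The proofs of Lemmas 6.1 and 6.2 remain valid when several agents share each vertex. Under the gain of [15], any connected graph holding such a team in equilibrium on the truncated icosahedron therefore has an agent with at least 109 neighbors.

The divisibility condition can sometimes be met in this way. On the truncated octahedron, the vertices adjacent to $(0,1,2)$ satisfy
$$4(0,2,1)+3(1,0,2)+3(-1,0,2)=8(0,1,2).$$
Put four agents at each vertex. Use 3-regular bipartite graphs along the edges of the squares and complete bipartite graphs along the other edges. The result is connected and balanced, with shells of size $10$, a multiple of $p=5$.

## 7 Conclusion and Future Work

With one agent per vertex, the controller of [15] forms exactly seven inscribed convex polyhedra with equal edges. These seven, and all other axial sets, are locally stabilized by graphs that work for every gain satisfying Assumption 3.1.

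We have not classified vertex-transitive formations with unequal edges, nor treated the bipyramids in Leech's list or the two chiral Catalan solids. Step 3 of the proof of Lemma 6.2 also depends on the dimension being three, so uniform polytopes in higher dimensions will need another argument.

## A Proofs

### A.1 Remaining Entries of Table 3

*Primes of the snub solids.* The five vertices adjacent to a given vertex lie on a circle of radius $\varrho$. Their consecutive distances are $1,1,1,1,s$, where $s=\sqrt2$ for the snub cube and $s=\varphi$ for the snub dodecahedron.

Let a unit chord subtend the angle $2\gamma$, and put $\eta=2\cos\gamma$. Then $\varrho^2=1/(4-\eta^2)$ and $s=\sin4\gamma/\sin\gamma$, so
$$\eta^3-2\eta=s,\qquad D=\frac{4-\eta^2}{3-\eta^2}.$$

The cubic $T^3-2T-s$ is irreducible over $\mathbb Q(s)$. For $s=\sqrt2$, this is Eisenstein's criterion at $\sqrt2$. For $s=\varphi$, the cubic has no root in $\mathbb Z[\varphi]/(2)=\mathbb F_4$, where the only cubes are $0$ and $1$.

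Consequently there are ring homomorphisms
$$\mathbb Z[\sqrt2,\eta]\to\mathbb F_7,\quad(\sqrt2,\eta)\mapsto(4,2),\qquad\qquad \mathbb Z[\varphi,\eta]\to\mathbb F_{19},\quad(\varphi,\eta)\mapsto(-4,-2).$$
Each sends $4-\eta^2$ to $0$ and $3-\eta^2$ to $-1$. A valuation associated with its kernel has $v(D)>0$.

*Shells of the truncated octahedron.* The vertices are the permutations of $(0,\pm1,\pm2)$. Among the inner products of $(0,1,2)$ with the other vertices, each of the values $\pm4,\pm3,\pm2,\pm1,0,-5$ occurs $3,1,4,2,2,1$ times, respectively.

*Shells of the snub cube.* The vertices form the orbit of $(a,b,c)=(1/\sigma,1,\sigma)$ under the octahedral rotation group, where $\sigma^3=\sigma^2+\sigma+1$. The inner products of $(a,b,c)$ with the other vertices are:

- $a^2,b^2,c^2$, twice each;
- $\pm ab\pm bc\pm ca$ with an even number of minus signs, twice each;
- $a^2-b^2-c^2$, $\pm2bc-a^2$ and their cyclic images, once each.

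To two decimals, the repeated values are $3.38$ (five times), $1.00$ (three), $0.30$ (four), $-1.38$ (two) and $-2.30$ (three). The other six are $2.09,-2.68,-3.00,-3.97,-4.09,-4.47$. No shell has more than five points. ∎

### A.2 Proof of Proposition 6.4

Let the bases be $n$-gons, $n\ge3$. The vertices lie at latitudes $\pm\alpha$, with $0<\alpha<\pi/2$, and their longitudes differ by multiples of $\pi/n$. We first show that $2\tan^2\alpha$ is an algebraic integer.

A connected graph has a link that is not antipodal. Take a shell containing such a link. By symmetry, its agent $x$ may be placed on the upper circle at longitude $0$.

Let the shell have $a$ points on the upper circle and $b$ on the lower one, so that $a,b\le2$. The vertical component of (2) gives $t=(a-b)/(a+b)$. Since $t\neq\pm1$, both $a$ and $b$ are positive. There are two cases.

- If $a=b$, then $t=0$. A lower point of the shell at longitude $\psi$ gives $\cos^2\alpha\cos\psi=\sin^2\alpha$. So $2\tan^2\alpha=2\cos\psi$, which is an algebraic integer.
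- If $\{a,b\}=\{1,2\}$, the two points on the same circle are mirror images in the meridian plane of $x$. By (2), the third point lies in that plane. It is not $\pm x$, so $t=\cos2\alpha$ if it is lower and $t=-\cos2\alpha$ if it is upper. Either way $\cos2\alpha=1/3$, and $2\tan^2\alpha=1$.

Now put $\zeta=e^{i\pi/n}$. Equality of the edge lengths gives
$$4\tan^2\alpha=\begin{cases}|1-\zeta^2|^2&\text{for the prism},\\ |1-\zeta|\,|1-\zeta^3|&\text{for the antiprism}.\end{cases}$$
By the first part, this number has $v\ge1$ for any 2-adic valuation $v$.

For a root of unity $\omega\ne1$, the number $|1-\omega|$ is $1-\omega$ times a root of unity. Its valuation is $2^{1-j}$ if $\omega$ has order $2^j$, and zero if the order is not a power of two.

For the prism, $\zeta^2$ has order $n$, which forces $n=4$. For the antiprism, $\zeta$ or $\zeta^3$ must have order $2$ or $4$, so $n=3$ or $n=6$. When $n=6$ the total valuation is only $1/2$. Hence $n=3$. ∎

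### A.3 Proof of Proposition 6.5

Suppose that a connected graph balances $X$.

*The solids $J_1,\dots,J_6$.* Since $X$ lies in a closed hemisphere, we can turn the hemisphere until its boundary meets $X$. This gives a nonzero linear function that is nonnegative on $X$ and vanishes at some vertex. By (2), if it vanishes at a vertex then it vanishes at all neighbors of that vertex. It therefore vanishes on $X$, which is impossible because $X$ spans $\mathbb R^3$.

*The solids $J_{11},J_{62},J_{63}$.* Some link has inner product $t=\pm1/\sqrt5$. A shell at this inner product is part of a regular pentagon centered on the agent's axis. No proper nonempty set of fifth roots of unity sums to zero, so (2) forces the whole pentagon to be present and linked to the agent.

The same then holds at each of its five points. For either sign of $t$, the icosahedral vertices are connected through pairs with inner product $t$. All twelve must therefore be present, a contradiction.

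*The solids $J_{27},J_{34}$.* We show that no link leaves the equator. The equatorial vertices are equivalent under symmetry, so it suffices to consider one of them, $x$. For $t\ne-1$, condition (2) says that the unit tangent directions from $x$ to the points of the shell sum to zero.

In suitable tangent coordinates, the directions from a vertex of the cuboctahedron are $(\pm1,\pm\sqrt2)$ for $|t|=1/2$, and $(\pm1,0)$ for $t=0$. The equator has direction $(1,\sqrt2)$.

The icosidodecahedron consists of the cyclic permutations of $(0,0,\pm1)$ and $\frac12(\pm\varphi,\pm1,\pm\varphi^{-1})$. At $x=(0,0,1)$, the directions are given by the first two coordinates, and the equator has direction $(\varphi,1)$.

Keeping one side of the equator and reflecting it gives the following angles, measured from the equator.

| Solid | $\lvert t\rvert$ | Available directions |
|---|---|---|
| $J_{27}$ | $1/2$ | $0^\circ,\ 180^\circ,\ \pm70.5^\circ$ |
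| $J_{27}$ | $0$ | $\pm125.3^\circ$ |
| $J_{34}$ | $\varphi/2$ or $1/(2\varphi)$ | $0^\circ,\ 180^\circ,\ \pm116.6^\circ$ |
| $J_{34}$ | $1/2$ | $\pm37.4^\circ,\ \pm79.2^\circ$ |
| $J_{34}$ | $0$ | $\pm58.3^\circ,\ \pm148.3^\circ$ |

Within each row, distinct angles in $(0^\circ,180^\circ)$ have distinct sines. A set of directions with zero sum must therefore contain its non-equatorial members in mirror pairs $\pm\psi$.

Each such pair contributes $2\cos\psi$ along the equator. Row by row, these contributions are
$$0.67;\qquad-1.15;\qquad-0.89;\qquad1.59\text{ and }0.38;\qquad1.05\text{ and }-1.70 .$$
No nonempty sum within a row is an integer, so the equatorial directions cannot cancel it. Hence equatorial agents have only equatorial neighbors, and the graph is disconnected, a contradiction. ∎
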